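# MINIMAX CONVERGENCE RATES OF MAX CONVOLUTIONAL GRAPH NEURAL NETWORKS ON SMOOTH RANDOM GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On weighted random graphs with a $d$-dimensional latent space, max convolutional networks approach their continuous counterpart at rate $(\ln n/n)^{1/d}$. We determine how much a smooth kernel can improve this rate. The latent space is a convex body, the latent density is bounded below, and the network is fixed, with messages that are differences of convex functions, such as ReLU perceptrons. If the gradients of the kernel and of the input have modulus of continuity $\omega$, then at any depth $\ln n$ can be replaced by $\max_{N\le n}\omega(1/N)\ln(eN)$. For Hölder gradients, the logarithm disappears. Conversely, for an explicit two-layer network and uniform latent positions, no procedure reading the graph does better in the worst case over such kernels. The rate $n^{-1/d}$ cannot be improved even over $C^\infty$ kernels.

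## 1. MOTIVATIONS

Graph Neural Networks (GNNs) on large graphs are often studied through their limits on random graph models. Let $P$ be a probability measure on a compact set $\mathcal X\subset\mathbb R^d$, and let $W:\mathcal X^2\to[0,1]$ be a symmetric kernel. The graph $G_n$ is complete and weighted, with unobserved latent positions:

$$X_1,\dots,X_n\overset{iid}{\sim}P,\qquad w_{ij}=W(X_i,X_j).$$

Cordonnier, Keriven, Tremblay and Vaiter [1, 2] compare a message passing GNN (MPGNN) on $G_n$ with a continuous counterpart on $(W,P)$. Their bound has order $\sqrt{\ln n/n}$ for the usual averaging aggregations, but only $(\ln n/n)^{1/d}$ for max convolution.

In their framework, different aggregations can share one continuous counterpart. This raises a question: *when the kernel is smooth, is the slow rate caused by the max aggregation, or by the limit that it approximates?* An improvement seems plausible. Near an interior maximum, a smooth function loses only the square of the distance, and another aggregation might extrapolate beyond the largest message. Moreover, the reference curves in the experiment of [1] are $n^{-1/d}$, with no logarithm.

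We show that, in the worst case, smoothness removes the logarithm and nothing more. Under the assumptions of Sections 2 and 3, max convolution converges at rate $n^{-1/d}$ at every fixed depth, once the gradients have modulus of continuity $O(1/\ln(1/r))$. This threshold is exact, and we find the minimax rate for every modulus. The lower bounds use a two-layer network and apply to every function of the observed graph, hence to every alternative aggregation.

Earlier work treats averaging aggregations [3, 4]. For max convolution, the best bound known to us is that of [1, 2], which is also the one used in the recent paper [5]. Our upper bound uses semiconvex functions with a general modulus [6] and the principle that a convex function has few sharp corners [7]. A related count of small caps appears in polytope approximation [8], and the case of linear functions is the Hausdorff approximation of a convex body by a random polytope [9]. Our lower bounds combine the usual reduction to testing [10] with an elementary form of Moser's change of variables [11]. They contrast with manifold estimation under a reach condition, where smoothness does improve the exponent [12].

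## 2. MAX CONVOLUTIONAL MPGNN

Fix a depth $L$, message functions $\psi^{(l)}:\mathbb R^{d_{l-1}}\to\mathbb R^{d_l}$ and an input $f:\mathcal X\to\mathbb R^{d_0}$. None of them depends on the sample. For $n\ge2$, the network computes

$$z_i^{(0)}=f(X_i),\qquad z_i^{(l+1)}=\max_{j\ne i}\,w_{ij}\,\psi^{(l+1)}\big(z_j^{(l)}\big),\tag{1}$$

with a coordinatewise maximum. Write $d_{max}=\max_l d_l$. Throughout, **each coordinate of each $\psi^{(l)}$ is a difference of two real-valued convex functions.**

**Examples of messages**

1. Every $C^2$ map.
2. Every multilayer perceptron with ReLU activations, with weights of any sign.
3. Every composition of such maps, by Hartman's theorem that differences of convex functions on Euclidean spaces are stable under composition [13].

## 3. CONTINUOUS MPGNN

Let $\lambda$ be the Lebesgue measure and $|\cdot|$ the Euclidean norm. Throughout, **$\mathcal X$ is compact and convex with nonempty interior, and $P\ge\kappa\,\lambda|_{\mathcal X}/\lambda(\mathcal X)$ for some $\kappa>0$.** The continuous counterpart of (1) is

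$$f^{(0)}=f,\qquad f^{(l+1)}(x)=\max_{y\in\mathcal X}\,W(x,y)\,\psi^{(l+1)}\big(f^{(l)}(y)\big).\tag{2}$$

Our functions are continuous and $P$ has full support, so this maximum equals the essential supremum used in [1].

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(r)/r$ is nonincreasing and $\omega(1)=1$. It satisfies

$$\omega(r)\ge\omega(s)\min(1,r/s).\tag{3}$$

We put $\Omega(r)=r\omega(r)$ and $\Omega(0)=0$.

**Definition 3.1.** A function $g:\mathcal X\to\mathbb R$ belongs to $\mathcal C^\omega(K)$ if, for each $y\in\mathcal X$, there is a vector $p$ with $|p|\le K$ and

$$|g(z)-g(y)-p\cdot(z-y)|\le K\,\Omega(|z-y|)\quad\text{for all }z\in\mathcal X.$$

A kernel belongs to $\mathcal C^\omega(K)$ if all the functions $W(x,\cdot)$ do.

The quantity that replaces $\ln n$ is the following maximum over integers:

$$M_n=\max_{1\le N\le n}\omega(1/N)\ln(eN),\qquad 1\le M_n\le\ln(en).\tag{4}$$

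**Examples of moduli** (given for $r\le1$, and equal to $1$ afterwards)

a. Lipschitz kernels: $\omega=1$ and $M_n=\ln(en)$.

b. For $0<\tau<1$ and $\omega(r)=\ln(e/r)^{-\tau}$, we have $M_n=\ln(en)^{1-\tau}$.

c. Log-Hölder gradients: $\omega(r)=1/\ln(e/r)$ and $M_n=1$.

d. Hölder gradients: $\omega(r)=r^\tau$ with $0<\tau\le1$, and $M_n\le1/\tau$. This covers the Gaussian kernel.

## 4. OPTIMAL RATES ON DENSE RANDOM GRAPHS

As in [1], we measure the Maximum Absolute Error

$$MAE(f)=\max_i\big\|z_i^{(L)}-f^{(L)}(X_i)\big\|_\infty.$$

**Theorem 4.1.** Under the assumptions of Sections 2 and 3, let $W$ and the coordinates of $f$ belong to $\mathcal C^\omega(K)$. For $n\ge2$ and $0<\rho<1$, with probability at least $1-\rho$,

$$MAE(f)\le C\left(\frac{M_n+\ln(Ld_{max}/\rho)}{n}\right)^{1/d}.\tag{5}$$

The constant $C$ depends only on $\mathcal X$, $\kappa$, $K$, $\|f\|_\infty$ and the network.

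Example a recovers the rate of [1]. In Examples c and d, the bound for the worst of the $n$ nodes has the same order as the distance from a single point to the sample.

**Corollary 4.1.1.** If moreover $\omega(r)=O(1/\ln(1/r))$ as $r\to0$, then $\mathbb E\,MAE(f)=O(n^{-1/d})$.

The product form of the messages in (1) matters. With the concave message $-|z_i-z_j|$ and the input $f(x)=x$, the error is the largest nearest-neighbor distance. For uniform points in a cube, this has order $(\ln n/n)^{1/d}$ [14].

We next allow any procedure in place of (1).

**Definition 4.1.** An *estimator* is a measurable, possibly randomized, function of the weights $(w_{ij})$ and the input signal $(z_i^{(0)})$, returning values $\hat z_1,\dots,\hat z_n$. It may depend on $P$, $\omega$ and the network. Its error is

$$Err(\hat z)=\max_i\|\hat z_i-f^{(L)}(X_i)\|_\infty.$$

Every MPGNN is an estimator, whatever its aggregations, width or depth. In the remaining statements, $P$ is uniform on $\mathcal X$, and the target is the continuous counterpart of the scalar network

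$$L=2,\qquad f=1,\qquad\psi^{(1)}(z)=z,\qquad\psi^{(2)}(z)=\tfrac52-4z.\tag{6}$$

**Theorem 4.2.** Let $P$ be uniform and the network be (6). There are $K_0,c_0,n_0>0$, depending only on $\mathcal X$, such that the following hold for every $n\ge n_0$ and every estimator.

(i) For every modulus $\omega$, there is a kernel in $\mathcal C^\omega(K_0)$ for which

$$\mathbb P\Big(Err(\hat z)\ge c_0\,(M_n/n)^{1/d}\Big)\ge\tfrac13.$$

(ii) There is a $C^\infty$ kernel for which $\mathbb P(Err(\hat z)\ge c_0n^{-1/d})\ge\frac13$. Its derivatives of each order $j$ are bounded by a constant depending only on $j$ and $\mathcal X$.

**Corollary 4.2.1.** In the same setting, for fixed $K\ge K_0$ and all $n\ge n_0$,

$$\inf_{\hat z}\ \sup_{W\in\mathcal C^\omega(K)}\mathbb E\,Err(\hat z)\asymp(M_n/n)^{1/d},$$

and the network (1) attains this order. It equals $n^{-1/d}$ up to constants if and only if $\omega(r)=O(1/\ln(1/r))$.

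The kernels in Theorem 4.2 depend on $n$. The obstruction persists when the kernel is fixed and the graph grows.

**Theorem 4.3.** Let $P$ be uniform and the network be (6). For every sequence of estimators and every positive sequence $\eta_n\to0$, there is a single $C^\infty$ kernel such that

$$\mathbb P\big(Err(\hat z)\ge\eta_n\,n^{-1/d}\big)\ge\tfrac13\quad\text{for infinitely many }n.$$

These lower bounds hold on a ball, so they do not come from corners of $\mathcal X$. The $C^\infty$ bounds do rely on the positions being hidden: with known positions, local polynomial reproduction recovers a $C^k$ kernel at rate $(\ln n/n)^{k/d}$ [15]. They are worst-case statements, and do not exclude faster procedures for a particular family such as Gaussian kernels.

## 5. PROOF OF THE UPPER BOUND

Each node maximizes its own function, and a union bound over these functions costs $\ln n$. We show that few locations can carry a sharp maximum of any of them. Every other maximum lies on a ridge, which the sample is more likely to hit.

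By (3), dilating $\mathcal X$ changes $K$ by a factor independent of $\omega$. In this section we therefore assume $\operatorname{diam}\mathcal X\le1$. For $y\in\mathcal X$ and $\varepsilon\le1$, the closed ball $B(y,\varepsilon)$ contains $y+\varepsilon(\mathcal X-y)\subset\mathcal X$. Hence

$$P(B(y,\varepsilon))\ge\kappa\varepsilon^d.\tag{7}$$

Let $\mathcal S(K)$ be the one-sided version of $\mathcal C^\omega(K)$. It consists of the functions $g$ having at each $y\in\mathcal X$ a *slope* $p$, with $|p|\le K$ and

$$g(z)\ge g(y)+p\cdot(z-y)-K\Omega(|z-y|)\quad\text{for all }z\in\mathcal X.$$

Such functions are $2K$-Lipschitz.

**Lemma 5.1.** Let $h$ be a coordinate of $\psi^{(l+1)}\circ f^{(l)}$. There is one function $u\in\mathcal S(K')$ such that $W(x,\cdot)h+u\in\mathcal S(K')$ for every $x$. Here $K'$ depends only on $K$, $\|f\|_\infty$ and the network.

*Proof.* Put $R_0=\|f\|_\infty$ and $R_{l+1}=\sup_{\|z\|_\infty\le R_l}\|\psi^{(l+1)}(z)\|_\infty$. All discrete and continuous states of layer $l$ lie in $[-R_l,R_l]^{d_l}$.

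For $l\ge1$, by (2) and the symmetry of $W$, a coordinate of $f^{(l)}$ is a pointwise maximum of functions in $\mathcal C^\omega(KR_l)$. At each point, it inherits the slope of a function attaining the maximum. So it lies in $\mathcal S(KR_l)$. The coordinates of $f^{(0)}$ lie in $\mathcal S(K)$.

Write the relevant coordinate of $\psi^{(l+1)}$ as $m_1-m_2$, with $m_1,m_2$ convex. Add the same large multiple of $\sum_a z_a$ to both, so that their subgradients on $[-R_l,R_l]^{d_l}$ have bounded nonnegative entries. Set $v_i=m_i\circ f^{(l)}$. For a subgradient $b$ of $m_i$ at $f^{(l)}(y)$,

$$v_i(z)-v_i(y)\ge b\cdot\big(f^{(l)}(z)-f^{(l)}(y)\big).$$

Since $b$ has nonnegative entries, $v_1,v_2\in\mathcal S(K_1)$ for a suitable $K_1\ge K$.

Take $u=v_2$. With $w=W(x,\cdot)$, we have

$$wh+u=wv_1+(1-w)v_2.$$

Both $w$ and $1-w$ lie in $\mathcal C^\omega(K)$ and take values in $[0,1]$, so it suffices to treat one product $wv$. Let $p$ be a slope of $v$ at $y$, let $q$ be the vector of Definition 3.1 for $w$ at $y$, and put $r=|z-y|$. Using $r^2\le\Omega(r)$,

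$$\begin{aligned}(wv)(z)-(wv)(y)&=w(y)[v(z)-v(y)]+v(y)[w(z)-w(y)]\\&\qquad+[w(z)-w(y)][v(z)-v(y)]\\&\ge\big(w(y)p+v(y)q\big)\cdot(z-y)-\big(K_1+K\|v\|_\infty+4KK_1\big)\Omega(r).\end{aligned}$$

This proves the lemma. ∎

In the next two statements, $(g_x)$ is any family of functions such that $u$ and all the $g_x+u$ belong to $\mathcal S(K)$. Each $g_x$ is then $4K$-Lipschitz. Choose a maximizer $y_x$ of $g_x$, and a slope $p_x$ of $g_x+u$ at $y_x$.

**Lemma 5.2.** Suppose that $y_x\ne y_{x'}$, that $\omega(|y_x-y_{x'}|)\le\delta$ and that $|p_x-p_{x'}|\le K\delta$. Then

$$g_x(z)\ge g_x(y_x)-5K\delta|z-y_x|\quad\text{for all }z\in[y_x,y_{x'}].$$

*Proof.* Write $y,y',p,p'$ for the maximizers and slopes, and $r=|y'-y|$. For every $z\in\mathcal X$,

$$0\ge g_x(z)-g_x(y)\ge-\big[u(z)-u(y)-p\cdot(z-y)\big]-K\Omega(|z-y|).\tag{8}$$

The same inequality for $x'$, evaluated at $y$, gives

$$u(y')-u(y)\le p'\cdot(y'-y)+K\delta r\le p\cdot(y'-y)+2K\delta r.$$

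Let $z=y+t(y'-y)$ with $0\le t\le1$. Apply the slope inequality of $u$ at $z$ to the points $y$ and $y'$, and average with weights $1-t$ and $t$. The linear terms cancel, leaving

$$u(z)\le(1-t)u(y)+tu(y')+2K\delta t(1-t)r.$$

Hence $u(z)-u(y)-p\cdot(z-y)\le4K\delta tr$. Substituting in (8) finishes the proof. ∎

**Proposition 5.3.** There is $C_d\ge1$, depending only on $d$, with the following property. Define $\varepsilon$ by

$$\kappa n\varepsilon^d/3=C_dM_n+\ln(4/\rho).$$

With probability at least $1-\rho$, simultaneously for all $x$ and $i$,

$$\max_{j\ne i}g_x(X_j)\ge\max_{\mathcal X}g_x-23K\varepsilon.$$

*Proof.* If $\varepsilon>1$, the Lipschitz bound suffices. Assume $\varepsilon\le1$, and note that $\varepsilon\ge n^{-1/d}$. In this proof, $C$ denotes constants depending only on $d$.

*Step 1: levels.* Put $\ell_k=3(2^k-1)\varepsilon$. Call $x$ *$k$-flat* if $\mathcal X$ contains a segment of length $\ell_k$, starting at $y_x$, on which $g_x\ge g_x(y_x)-15K\varepsilon$. Every $x$ is $0$-flat.

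Let $k^*=\lfloor\log_2(1/\omega(1/n))\rfloor$. The *level* of $x$ is the largest $k\le k^*$ for which $x$ is $k$-flat. Fix a corresponding segment $I_x$.

*Step 2: few maximizers fail to be flat.* For $1\le k\le k^*$, let $N_k$ be the least positive integer with $\omega(1/N_k)\le2^{-k}$. Then $2\le N_k\le n$ and $\omega(1/(N_k-1))>2^{-k}$. By (4),

$$\ln N_k\le\ln\big(e(N_k-1)\big)\le2^kM_n.\tag{9}$$

Partition $\mathcal X\times B(0,K)$ into at most $(CN_k2^k)^d$ product cells, whose factors have diameters at most $1/N_k$ and $K2^{-k}$. Suppose that $(y_x,p_x)$ and $(y_{x'},p_{x'})$ share a cell and that $|y_x-y_{x'}|\ge\ell_k$. Lemma 5.2 with $\delta=2^{-k}$ shows that $x$ is $k$-flat.

Therefore the maximizers $y_x$ for which $x$ is not $k$-flat are covered by at most $(CN_k2^k)^d$ sets of diameter at most $\ell_k$.

*Step 3: counting segments.* Fix a grid of $\mathbb R^d$ with cells of diameter $\varepsilon$. Group the indices $x$ of level $k$ according to the two cells containing the endpoints of $I_x$. Let $G_k$ be the number of groups.

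If $k<k^*$, these indices are not $(k+1)$-flat. By Step 2, each $I_x$ lies in one of at most $(CN_{k+1}2^{k+1})^d$ balls of radius $9\cdot2^k\varepsilon$. Thus

$$G_k\le(CN_{k+1}2^{k+1})^d\,(C2^k)^{2d}.$$

At the last level, $G_{k^*}\le(C/\varepsilon)^{2d}\le C^{2d}n^2$, and $\ln n\le M_n/\omega(1/n)\le2^{k^*+1}M_n$. Together with (9), these bounds give, for a suitable $C_d$,

$$G_k\le\exp(C_d2^kM_n)\qquad(0\le k\le k^*).$$

*Step 4: sampling.* Choose one segment in each group. All these choices are deterministic. At level $k$, the closed $\varepsilon$-neighborhood of a chosen segment contains $2^k$ disjoint balls of radius $\varepsilon$ centered in $\mathcal X$. By (7), its probability is at least $2^k\kappa\varepsilon^d$.

Split the sample into two parts, each of size at least $n/3$. The probability that some part misses some chosen neighborhood is at most

$$2\sum_{k\ge0}\exp\big(2^k(C_dM_n-\kappa n\varepsilon^d/3)\big)=2\sum_{k\ge0}(\rho/4)^{2^k}\le\rho.$$

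Segments in one group are within Hausdorff distance $\varepsilon$ of each other. Outside the failure event, every $I_x$ therefore has two sample points within distance $2\varepsilon$. At both points, $g_x\ge\max g_x-15K\varepsilon-8K\varepsilon$. At least one of their indices differs from $i$. ∎

**Proof of Theorem 4.1.** By Lemma 5.1, Proposition 5.3 applies to $g_x=W(x,\cdot)h$, for each coordinate $h$ of each $\psi^{(l+1)}\circ f^{(l)}$. These are at most $Ld_{max}$ deterministic families. Use failure probability $\rho/(Ld_{max})$ for each, and let $\varepsilon$ be the resulting radius.

Put $E_l=\max_i\|z_i^{(l)}-f^{(l)}(X_i)\|_\infty$. Let $\Lambda_{l+1}$ be a Lipschitz constant of $\psi^{(l+1)}$ on $[-R_l,R_l]^{d_l}$ for the sup norms. Replacing $z_j^{(l)}$ by $f^{(l)}(X_j)$ in (1) changes the result by at most $\Lambda_{l+1}E_l$. Hence, with probability at least $1-\rho$,

$$E_{l+1}\le\Lambda_{l+1}E_l+23K'\varepsilon\quad\text{for all }l<L.$$

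Since $E_0=0$, this gives (5). Integrating the tail bound gives $\mathbb E\,MAE(f)=O((M_n/n)^{1/d})$, and Corollary 4.1.1 follows. ∎

## 6. PROOFS OF THE LOWER BOUNDS

We first build two smooth maps with almost the same distribution, only one of which reaches a given point. We then encode them in a kernel so that the network (6) detects the difference.

Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le\chi'\le2$. Fix a smooth $\beta:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $D=3^d(2^d+5)$ and $Q=[-D,D]^d$.

We index the coordinates of $\mathbb R^{2d}$ by pairs $(a,\pm)$, with $1\le a\le d$. In the notation $(V,U)$, the block $V$ holds the two coordinates with $a=1$. The block $U$ holds the others, and is empty if $d=1$.

**Lemma 6.1.** Let $\varepsilon_1,\dots,\varepsilon_d\in(0,\frac12]$ and $m=\prod_a2\varepsilon_a$. There are smooth maps $\Phi^0=(V^0,U)$ and $\Phi^1=(V^1,U)$ from $\mathbb R^d$ to $[0,1]^{2d}$ with these properties.

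(i) Their derivatives of every order are bounded independently of the $\varepsilon_a$. The maps $V^0,V^1$ vanish outside $Q$, and $U$ does not depend on $y_1$.

(ii) All coordinates of $\Phi^1(0)$ equal $\frac12$. For every $y$, there is an index $a$ with $\min_\pm\Phi^0_{a,\pm}(y)\le(1-\varepsilon_a)/2$.

(iii) The images of $\lambda|_Q$ under $\Phi^0$ and $\Phi^1$ can be written $\nu+\nu^0$ and $\nu+\nu^1$. All three measures are nonnegative, and $\nu^0,\nu^1$ have mass $m$.

*Proof.* Set

$$h_\pm(t)=\beta(2t)\frac{1\pm t}2,\qquad H_\pm(y)=h_\pm(y_1)\prod_{a\ge2}\beta(2y_a),\qquad\Psi(y)=\big(H(y),(h_\pm(y_a))_{a\ge2}\big).$$

The map $H=(H_+,H_-)$ vanishes outside $[-1,1]^d$. For $|t|\le1$, we have $\min_\pm h_\pm(t)\le(1-|t|)/2$.

Cut the $a$-th side of $[-1,1]^d$ at $\pm\varepsilon_a$. This gives a central box $B_0$ of volume $m$, and boxes $B_j=\prod_a[b_{ja},b'_{ja}]$ for $1\le j<3^d$. All sides have length at most $1$. For $j\ge1$, put $t_j=j(2^d+5)$ and define $T_j:\mathbb R^d\to B_j$ by

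$$T_j(y)_a=b_{ja}+(b'_{ja}-b_{ja})\chi(y_a-t_j).$$

Its Jacobian $J_j$ is smooth, nonnegative and supported in $[t_j,t_j+1]^d$. Substitution in each coordinate shows that $T_j$ sends the measure $J_j\lambda$ to $\lambda|_{B_j}$.

With $e_1$ the first basis vector, define

$$S_j(y)=y+e_1\int_{-\infty}^{y_1}J_j(t,y_2,\dots,y_d)\,dt.$$

This is a diffeomorphism of $\mathbb R^d$ with Jacobian $1+J_j$. It changes only the first coordinate, increasing it by at most $2^{d-1}$. Finally, set

$$V_j(y)=H(T_j(y))\prod_a\beta(y_a-t_j),\qquad V^1=H+\sum_{j\ge1}V_j,\qquad V^0=\sum_{j\ge1}V_j\circ S_j^{-1},$$

$$U_{a,\pm}(y)=h_\pm(y_a)+\sum_{j\ge1}\beta(y_a-t_j)\,h_\pm(T_j(y)_a)\qquad(a\ge2).$$

By the spacing of the $t_j$, the terms in each of these three sums have disjoint supports. For $V^0$ and $V^1$, the supports lie in $Q$. The derivatives of $T_j$ and $S_j$ are bounded uniformly in the $\varepsilon_a$. So are those of $S_j^{-1}$, because $1+J_j\ge1$. This proves (i).

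For (ii), we have $\Phi^1(0)=\Psi(0)=(\frac12,\dots,\frac12)$. If $V^0(y)=0$, take $a=1$. Otherwise $y=S_j(z)$ with $V^0(y)=V_j(z)\ne0$. Since $T_j(z)\in B_j$, some $a$ satisfies $|T_j(z)_a|\ge\varepsilon_a$. As $\Phi^0_{a,\pm}(y)\le h_\pm(T_j(z)_a)$, this index works.

For (iii), let $\varphi(v,u)$ be bounded and measurable, with $\varphi(0,u)=0$. We have $U\circ S_j=U$, and $(V_j,U)=\Psi\circ T_j$ on the support of $J_j$. Hence

$$\int_Q\varphi(\Phi^0)=\sum_{j\ge1}\int\varphi(V_j,U)(1+J_j)=\sum_{j\ge1}\int\varphi(V_j,U)+\sum_{j\ge1}\int_{B_j}\varphi(\Psi).$$

On the other hand,

$$\int_Q\varphi(\Phi^1)=\sum_{j\ge1}\int\varphi(V_j,U)+\int_{[-1,1]^d}\varphi(\Psi).$$

The difference is $\int_{B_0}\varphi(\Psi)$.

For a Borel set $E$, apply this to $\varphi(v,u)=\mathbf 1_E(v,u)-\mathbf 1_E(0,u)$. The subtracted term has the same integral for both maps, so the two image measures of $E$ differ by at most $m$. The minimum of these measures therefore has mass at least $\lambda(Q)-m$. Scale it down to exactly this mass to obtain $\nu$. ∎

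**The kernels.** After a translation and a dilation, assume that $\mathcal X\supset[-6D,6D]^d$. Put $\mathcal X_-=\mathcal X\cap\{y_1\le-1\}$. Let $\alpha$ range over $0$ and the pairs $(a,\pm)$. Fix smooth functions $\gamma_\alpha\ge0$ with maximum $1$ and disjoint supports in $\mathcal X_-$. Set $\theta_0(y)=\chi(-y_1)/2$.

Our kernels are indexed by a finite or infinite string of bits $\sigma=(\sigma_k)$. For each $k$, we will choose:

- maps $\Phi_k^0,\Phi_k^1$ from Lemma 6.1, with associated mass $m_k$;
- an affine bijection $\pi_k$ such that $Q_k=\pi_k^{-1}(Q)\subset\mathcal X$;
- a function $\zeta_k:\mathcal X\to[0,1]$, and numbers $0<\Delta_k\le A_k\le1$.

These choices do not depend on $\sigma$. For each $\sigma$, we also choose functions $\theta_{a,\pm}:\mathcal X\to[-\frac12,\frac12]$, and put $\theta=\max_\alpha\theta_\alpha\in[0,\frac12]$. We require three conditions.

**(H1)** The sets $\{\zeta_k>0\}$ are disjoint and lie in $\{y_1>0\}$. Moreover, $\zeta_k=1$ on $Q_k$.

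**(H2)** Outside $\bigcup_kQ_k$, the $\theta_\alpha$ do not depend on $\sigma$. On $Q_k$, they are fixed functions of $\Phi_k^{\sigma_k}\circ\pi_k$.

**(H3)** If $\sigma_k=1$, then $\theta$ vanishes somewhere in $Q_k$. If $\sigma_k=0$, then $\theta\ge\Delta_k/2$ on $\{\zeta_k>0\}$.

Define

$$4W_\sigma(x,y)=1+\sum_kA_k\zeta_k(x)\zeta_k(y)+\sum_\alpha\Big[\gamma_\alpha(y)\big(1+\theta_\alpha(x)\big)+\gamma_\alpha(x)\big(1+\theta_\alpha(y)\big)\Big].\tag{10}$$

The two sums are never simultaneously nonzero, so $W_\sigma$ is symmetric with values in $[\frac14,1]$. It will be smooth in both applications.

Put $q_k=m_k/(|\det\pi_k|\lambda(\mathcal X))\le P(Q_k)$. Let $\xi_1,\dots,\xi_n$ be independent labels, equal to $k\ge1$ with probability $q_k$ and to $0$ otherwise.

**Lemma 6.2.** Assume (H1)–(H3), and that the $W_\sigma$ are continuous. Draw the bits independently and uniformly. For every estimator and every finite nonempty set $\mathcal K$ of indices,

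$$\mathbb P\Big(Err(\hat z)\ge\min_{k\in\mathcal K}\frac{\Delta_k}{16}\Big)\ge\frac12\,\mathbb P\big(\mathcal K\not\subset\{\xi_1,\dots,\xi_n\}\big)-\sum_{k\in\mathcal K}\big(1-P(Q_k)\big)^n.$$

*Proof.* Choosing $y$ with $\gamma_\alpha(y)=1$ in (10) gives $4f^{(1)}(x)\ge2+\theta(x)$. Equality holds for $x\notin\mathcal X_-$, since the first sum is at most $1$ and every $\gamma_\alpha(x)$ vanishes.

The second message thus equals $\frac12-\theta\ge0$ outside $\mathcal X_-$. It is nonpositive on $\mathcal X_-$, where $\theta=\frac12$. For $x\in Q_k$, it follows that

$$4f^{(2)}(x)=\sup_{y\in\mathcal X\setminus\mathcal X_-}\big(1+A_k\zeta_k(y)\big)\big(\tfrac12-\theta(y)\big).$$

By (H3) and $\Delta_k\le A_k$,

$$f^{(2)}(x)=\frac{1+A_k}8\ \text{ if }\sigma_k=1,\qquad f^{(2)}(x)\le\frac{1+A_k-\Delta_k}8\ \text{ if }\sigma_k=0.\tag{11}$$

Give each node a record $O_i$. It equals $(k,\Phi_k^{\sigma_k}(\pi_kX_i))$ if $X_i\in Q_k$, and equals $X_i$ if $X_i$ lies in no $Q_k$. By (H1) and (H2), the weights are obtained from the records by a function that does not depend on $\sigma$.

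Guess $\sigma_k$ by comparing $\hat z_i$, at the first node in $Q_k$, with the midpoint of the two bounds in (11). Guess $0$ if there is no such node. These guesses depend only on the records and on the estimator's own randomness. They are correct for all $k\in\mathcal K$ whenever these $Q_k$ are occupied and $Err(\hat z)<\min_{\mathcal K}\Delta_k/16$.

By Lemma 6.1(iii), the law of a record given $\sigma$ has the form

$$\Big(1-\sum_kq_k\Big)\mu_0+\sum_kq_k\,\mu_k^{\sigma_k},$$

for fixed probability measures $\mu_0,\mu_k^0,\mu_k^1$. We may therefore draw the labels $\xi_i$ independently of $\sigma$, and then draw each record from the component that its label selects.

Condition on the labels. If $k$ is absent from them, then $\sigma_k$ is independent of all records, and its guess is wrong with probability $\frac12$. Subtracting the probability of an unoccupied $Q_k$ proves the lemma. ∎

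**Proof of Theorem 4.2.** We place $N$ copies of the construction along the first axis, compressing them in that direction only. Fix an integer $1\le N\le n^{1/(3d)}$, and define $A$ and $\Delta$ by

$$A=\frac{\omega(1/N)}N,\qquad(2\Delta)^d=\frac{\lambda(\mathcal X)\,\omega(1/N)\ln(eN)}{32\,n}.\tag{12}$$

By (3), $N^{-2}\le A\le1$. Thus $\Delta/A\le C(\ln(en))^{1/d}n^{-1/(3d)}\le\frac12$ for $n\ge n_0$. Here and below, constants depend only on $\mathcal X$.

Apply Lemma 6.1 with $\varepsilon_1=\Delta/A$, and $\varepsilon_a=\Delta$ for $a\ge2$. Use these maps for every $k\in\{1,\dots,N\}$, with $A_k=A$, $\Delta_k=\Delta$ and

$$\pi_k(y)=(Ny_1-4kD,y_2,\dots,y_d),\qquad\zeta_k(y)=\beta\Big(\frac{Ny_1-4kD}D\Big),$$

$$\theta_{1,\pm}=A\Big(\frac12-\sum_kV_\pm^{\sigma_k}\circ\pi_k\Big),\qquad\theta_{a,\pm}=\frac12-U_{a,\pm}\quad(a\ge2).$$

Conditions (H1) and (H2) hold by construction, since $U\circ\pi_k=U$. On $\{\zeta_k>0\}$, only the $k$-th term of the last sum can be nonzero. So (H3) follows from Lemma 6.1(ii).

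*Regularity.* We can write $W_\sigma=W'+AW''$, where the derivatives of order $j$ of $W'$ and $W''$ are bounded by $C_j$ and $C_jN^j$ respectively. Since $AN\le1$, the gradient of $W_\sigma$ is bounded. By (3), its variation over a distance $r$ is at most

$$C\min(1,r)+C\omega(1/N)\min(1,Nr)\le2C\omega(r).$$

Hence $W_\sigma\in\mathcal C^\omega(K_0)$.

*Missing labels.* By (12), each $q_k$ equals $q=\ln(eN)/(32n)$. A given label is missing with probability

$$s=(1-q)^n\ge e^{-2nq}=(eN)^{-1/16}.$$

These events have nonpositive pairwise covariances, because $(1-2q)^n\le s^2$. By Chebyshev's inequality and $t^{1/16}-1\le t/16$, the probability that no label in $\{1,\dots,N\}$ is missing is at most

$$\frac{1/s-1}N\le\frac e{16}<\frac15.$$

Also $P(Q_k)=(2D)^d/(N\lambda(\mathcal X))$ and $N\le n^{1/3}$. Therefore $\sum_k(1-P(Q_k))^n\le1/15$ for $n\ge n_0$. Lemma 6.2 gives

$$\mathbb P\big(Err(\hat z)\ge\Delta/16\big)\ge\tfrac25-\tfrac1{15}=\tfrac13$$

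on average over $\sigma$, and hence for at least one $\sigma$.

*Choice of $N$.* Taking $N=1$ proves (ii). For (i), let $\bar N=\lfloor n^{1/(3d)}\rfloor$, so that $\ln(en)\le4d\ln(e\bar N)$. For $\bar N\le N\le n$, monotonicity of $\omega$ gives

$$\omega(1/N)\ln(eN)\le4d\,\omega(1/\bar N)\ln(e\bar N).$$

Some $N\le\bar N$ therefore satisfies $\omega(1/N)\ln(eN)\ge M_n/(4d)$. With this choice, (12) proves (i). ∎

**Proof of Corollary 4.2.1.** Combine Theorem 4.2(i) with the integrated form of (5). For the last assertion, $M_n$ is bounded exactly when $\omega(1/N)=O(1/\ln N)$. By monotonicity, this is equivalent to $\omega(r)=O(1/\ln(1/r))$. ∎

**Proof of Theorem 4.3.** We now use infinitely many copies, each tuned to one graph size. For $k\ge1$, set

$$A_k=2^{-k^2},\qquad\pi_k(y)=4^ky-8De_1,$$

$$\zeta_k(y)=\prod_a\beta\Big(\frac{\pi_k(y)_a}D\Big),\qquad\tilde\zeta_k(y)=\prod_a\beta\Big(\frac{\pi_k(y)_a}{2D}\Big).$$

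The supports of the $\tilde\zeta_k$ are disjoint subsets of $\mathcal X\cap\{y_1>0\}$, and $\tilde\zeta_k=1$ on the support of $\zeta_k$. Choose increasing integers $n_k$ with

$$\eta_{n_k}\le A_k/320,\qquad\big(1-P(Q_k)\big)^{n_k}\le1/20.$$

Take $\Phi_k^0,\Phi_k^1$ from Lemma 6.1, with every $\varepsilon_a$ equal to $n_k^{-1/d}/20$. Put

$$\Delta_k=\frac{A_kn_k^{-1/d}}{20},\qquad\theta_{a,\pm}=\sum_kA_k\tilde\zeta_k\Big(\frac12-(\Phi_k^{\sigma_k})_{a,\pm}\circ\pi_k\Big).$$

Conditions (H1)–(H3) follow from Lemma 6.1 as before. In this series and in the first sum of (10), the derivatives of order $j$ of the $k$-th term are bounded by $C_j2^{-k^2}4^{jk}$. These bounds are summable, so every $W_\sigma$ is $C^\infty$.

Apply Lemma 6.2 with $n=n_k$ and $\mathcal K=\{k\}$. Since $q_k\le m_k\le1/(10n_k)$, the label $k$ is missing with probability at least $9/10$. Moreover, $\Delta_k/16\ge\eta_{n_k}n_k^{-1/d}$. Let $F_k(\sigma)$ be the probability, under $W_\sigma$, that the error at size $n_k$ is at least $\eta_{n_k}n_k^{-1/d}$. We obtain

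$$\mathbb E_\sigma F_k(\sigma)\ge\tfrac9{20}-\tfrac1{20}=\tfrac25.$$

By the reverse Fatou lemma, $\mathbb E_\sigma\limsup_kF_k(\sigma)\ge\frac25$. Some $\sigma$ therefore satisfies $F_k(\sigma)\ge\frac13$ for infinitely many $k$. ∎
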